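\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\1{\mathbf 1}
\def\FDR{\mathrm{FDR}}
\def\TDR{\mathrm{TDR}}
\def\tr{\operatorname{tr}}
\def\MI{\mathsf I}
\def\Ent{\mathsf H}

\title{\bf The Sharp Signal Exponent for False Discovery Control under Linear Sparsity and Gaussian Designs with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strong regression coefficients must be to be discovered with false discovery rate (FDR) control when the correlations between predictors are unknown and weak effects may be present. The design is Gaussian with $n/p\to\delta<1$, and its covariance is only known to have spectrum in $[1/\kappa,1]$, where $\kappa>1$. Up to a fixed fraction $\epsilon$ of the coefficients are nonzero, and the signal-to-noise ratio is bounded. At any fixed FDR level, the minimax signal size for discovering $s=o(p)$ strong coefficients is $(p/s)^{w/2+o(1)}$ standard errors. Here $w=w(\delta,\kappa)\in(0,1)$ is an explicit harmonic measure that does not depend on $\epsilon$. Above this boundary, a step-up rule that does not use $s$ has power tending to one. Below it, no procedure has asymptotically better worst-case power than one that ignores the data. With known covariance the exponent is zero. We also show that the minimax $\ell_\nu$ risk has an elbow at $\nu=2/w$. When $\epsilon<\delta$ and a linear number of coefficients are strong, the best worst-case FDR at power one half decays only polynomially in the signal size. In that case our two bounds on the exponent meet as $\epsilon\to0$.
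\end{abstract}

\noindent Keywords: Sparse regression; Variable selection; False discovery rate; Correlated designs; Minimax optimality.

\section{Introduction}\label{sec:intro}

In many regression studies some large effects are accompanied by a great many small ones, the predictors are correlated, and they outnumber the observations. Linear sparsity, in which a fixed fraction of the coefficients are nonzero, is a natural model for such data. In this regime \citet{su} showed that the Lasso cannot avoid false discoveries, because its shrinkage creates pseudo-noise. \citet{dai} proposed the non-monotone TWIN penalties to counteract the shrinkage. Their FDR bound is for orthogonal designs. Their consistency results assume independent predictors and a beta-min condition on every nonzero coefficient. Their simulations drop both assumptions, and they raise FDR control for more general designs, and theory for correlated designs, as open directions.

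The standard routes to FDR control do not cover this setting. Fixed-design knockoffs need $n\ge p$ \citep{barber}. Model-X knockoffs need the law of the predictors \citep{candes}, and their conditional version for an unstructured Gaussian law needs $n>2p$ \citep{huang}. Methods based on the debiased Lasso need much stronger sparsity \citep{javadi}. The lower bound of \citet{cai} for a single coefficient requires sparsity below $\sqrt p$; see the discussion in \citet{celentano}. It has therefore been unclear whether a better penalty, or any other method, could find strong signals at the usual logarithmic threshold. We show that none can do so uniformly, and we find the correct exponent.

We study the linear model
\begin{equation}\label{eq:model}
y=X\beta+z,\qquad z\sim N(0,I_n),
\end{equation}
where $X\in\R^{n\times p}$ has independent $N(0,\Sigma/n)$ rows and is independent of $z$. On this scale the usual standard error of a coefficient is of order one. We let $n/p\to\delta\in(0,1)$. The matrix $\Sigma$ is unknown, with spectrum in a known interval $[1/\kappa,1]$, $\kappa>1$. The vector $\beta$ has at most $k\sim\epsilon p$ nonzero entries. There are three main contributions.
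\begin{enumerate}
\item For $\|\beta\|^2\le p$ and a fixed FDR level, the minimax boundary for discovering $s=o(p)$ strong signals is $(p/s)^{w/2+o(1)}$, with $w$ given in \eqref{eq:w}. The exponent is positive however small $\epsilon$ is and however close $\kappa$ is to one.
\item The lower bound comes from a masking theorem. A sparse background of vanishing effects, together with a well-conditioned covariance, can hide $s$ polynomially large coefficients at once. It can also make $s$ null variables look like such coefficients. For a linear number of signals of size $M$, with $\epsilon<\delta$ and no bound on $\|\beta\|$, we deduce that the best worst-case FDR at power one half lies between two negative powers of $M$.
\item For $\|\beta\|^2\le p$, the minimax value of $\E\|\widehat\beta-\beta\|_\nu^\nu$ is $O(p)$ if $1\le\nu<2/w$ and is $p^{\nu w/2+o(1)}$ if $\nu\ge2/w$.
\end{enumerate}

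The closest work is \citet{lu}. For one linear functional of a \emph{dense} coefficient vector, Lu proved that the minimax error is of order $p^{w/2}$ on our scale. The number $w$, its description through a slit disc, and the analytic filter used in our upper bound all appear there. That result does not determine the selection problem. One hard coordinate does not prevent the discovery of almost all of $s\to\infty$ signals, and a lower bound over dense vectors leaves open whether sparsity removes the difficulty. Our main new step is a lower bound that treats up to a small multiple of $p$ coordinates jointly and uses exactly sparse vectors. It rests on a prior for $\Sigma$ of rank proportional to $p$ whose posterior is exactly Gaussian.

Section \ref{sec:method} defines the exponent and the procedure. Sections \ref{sec:selection} and \ref{sec:estimation} give the selection and estimation results, and Section \ref{sec:discussion} discusses their limits. All proofs are in the Appendix.

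\section{Methodology}\label{sec:method}

\subsection{Working assumptions and the exponent}

Throughout, $p\to\infty$, $n/p\to\delta\in(0,1)$, $k/p\to\epsilon\in(0,1)$, and $\kappa>1$ is fixed. Put $\mathcal C=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$ and
\[
\Theta_0=\{(\beta,\Sigma):\|\beta\|_0\le k,\ \Sigma\in\mathcal C\},\qquad
\Theta=\{(\beta,\Sigma)\in\Theta_0:\|\beta\|^2\le p\}.
\]
The last constraint bounds the signal-to-noise ratio. A procedure is a possibly randomized map from $(X,y)$ to a set $\widehat A\subset\{1,\dots,p\}$. With $A_M=\{j:|\beta_j|\ge M\}$, its false and true discovery rates are
\[
\FDR=\E\frac{\#\{j\in\widehat A:\beta_j=0\}}{|\widehat A|\vee1},\qquad
\TDR_M=\E\frac{|\widehat A\cap A_M|}{|A_M|}.
\]
Thus a procedure is not charged for selecting a weak effect or for missing one.

Let $\lambda_\pm=(\delta^{-1/2}\pm1)^2$ and $c_\kappa=\{\delta(\kappa-1)\}^{-1}-\kappa^{-1}>0$. Define
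\begin{equation}\label{eq:w}
w=w(\delta,\kappa)=
\frac{\int_0^{\lambda_-}\{(x+c_\kappa)(\lambda_--x)(\lambda_+-x)\}^{-1/2}\,dx}
{\int_{-c_\kappa}^{\lambda_-}\{(x+c_\kappa)(\lambda_--x)(\lambda_+-x)\}^{-1/2}\,dx}\in(0,1).
\end{equation}
Equivalently, $w$ is the probability that planar Brownian motion started at $\sqrt\delta$ hits the segment $[0,\sqrt\delta(1-1/\kappa)]$ before the unit circle; see Appendix \ref{app:filter}. In the notation of \citet{lu}, $w=1-\alpha(\kappa,1/\delta)$. For $\delta=1/4$ it is about $0.34$ at $\kappa=2$ and about $0.66$ at $\kappa=9$.

\subsection{The estimator and the selection rule}\label{sec:procedure}

Let $x_i\sim N(0,\Sigma)$ be $\sqrt n$ times the $i$th row of $X$, and let $(n)_l=n(n-1)\cdots(n-l+1)$. For $l\ge0$ put
\[
U_l=\frac{\sqrt n}{(n)_{l+1}}\sum_{i_0,\dots,i_l\text{ distinct}}
(I-x_{i_1}x_{i_1}')\cdots(I-x_{i_l}x_{i_l}')\,x_{i_0}y_{i_0}.
\]
Then $\E U_l=(I-\Sigma)^l\Sigma\beta$. The idea of combining such $U$-statistics to approximate $\Sigma^{-1}$ appears in \citet{kong} and \citet{chen}.

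Let $N_*$ be the smallest power of two with $N_*\ge\sqrt p$, and let $\mathcal N=\{1,2,4,\dots,N_*\}$. For each $N\in\mathcal N$, Lemma \ref{lem:filter} gives a holomorphic function $f_N(\zeta)=\sum_if_{N,i}\zeta^i$ on the unit disc, with real coefficients, such that
\begin{equation}\label{eq:fN}
f_N(\sqrt\delta)=1,\qquad |f_N|\le CN^w,\qquad
|f_N|\le CN^{w-1}\ \text{ on }[0,\sqrt\delta(1-1/\kappa)].
\end{equation}
With $K=1+\lceil2\log N/\log(1/\delta)\rceil$, set
\[
\widehat\beta^{(N)}=\sum_{l=0}^{K-1}\psi_lU_l,\qquad
\psi_l=\sum_{i=l+1}^Kf_{N,i}\,\delta^{i/2}.
\]
A larger $N$ gives less bias and more variance. We combine the levels in each coordinate, in the spirit of \citet{lepski}. Fix $\vartheta>0$ and put $t_N=N^{w+2\vartheta}$. Start from $\widehat\beta_j^{(1)}$. For $N=2,4,\dots,N_*$ in turn, move to the nearest point of $[\widehat\beta_j^{(N)}-t_N,\widehat\beta_j^{(N)}+t_N]$. Call the result $\widehat\beta_j$.

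If $\nu\ge1$ and $\nu(w+2\vartheta)<2$, Theorem \ref{thm:upper} provides a constant $C_\nu$ such that, on $\Theta$ and for large $p$,
\begin{equation}\label{eq:moment}
\E\|\widehat\beta-\beta\|_\nu^\nu\le C_\nu p.
\end{equation}
Given a level $q$, let $\tau_i=\{C_\nu p/(qi)\}^{1/\nu}$, and let $|\widehat\beta|_{(i)}$ be the $i$th largest absolute entry of $\widehat\beta$. The selection rule is
\begin{equation}\label{eq:stepup}
\widehat s=\max\{i:|\widehat\beta|_{(i)}\ge\tau_i\},\qquad
\widehat A=\{j:|\widehat\beta_j|\ge\tau_{\widehat s}\},
\end{equation}
with $\widehat A=\emptyset$ if there is no such $i$. This is the e-BH rule of \citet{wang} applied to the numbers $|\widehat\beta_j|^\nu/C_\nu$.

\subsection{Heuristics}\label{sec:heuristics}

Suppose that $\beta$ has $s$ entries of size $M$, with $sM^2=o(p)$, and about $k/2$ vanishing entries that carry most of its norm. The angle between $\beta$ and its weak part is small, so some $\Sigma\in\mathcal C$ maps $\beta$ to a multiple of the weak part. Every entry of $\E X'y=\Sigma\beta$ is then $o(1)$. Zero typically solves the Karush--Kuhn--Tucker conditions of the Lasso, MCP or TWIN once the penalty level is a little above $\sqrt{2\log p}$. The weak effects have cancelled the strong ones.

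Higher moments of the data reveal such a cancellation in part. To hide a sparse vector $a$ from every method, we would like to use in its place
\[
\frac p{p-n}\,P_{\ker X}\,a,
\]
where $P_{\ker X}$ projects onto the null space of $X$. This vector is close to $a$ in each coordinate and has no effect on $y$. It cannot be used, since $\beta$ may not depend on $X$. But $\beta$ may depend on $\Sigma$, and a random $\Sigma$ carries information about $X$. We build, from the variables that generate $\Sigma$, a matrix whose conditional mean given $X$ is nearly the scaled projection. The trade-off between its bias and its variance produces the same number $w$ as in \eqref{eq:fN}.

\section{Selection properties}\label{sec:selection}

\subsection{Masking by weak effects}

All our lower bounds follow from the next theorem. We write $\MI$ for mutual information.

\begin{theorem}\label{thm:mask}
Fix $\epsilon'\in(0,1)$ and $\eta\in(0,w/2)$. There are constants $c_0,C>0$ for which the following holds for all large $p$. Let
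\[
1\le s\le c_0p,\qquad 1\le M\le(p/s)^{w/2-\eta},\qquad b=(s/p)^{\eta/4}.
\]
Let $a\in\R^p$ be any random vector with exactly $s$ nonzero entries, each equal to $\pm M$. Then there is a joint law of $(a,u,\Sigma)$ such that:
\begin{enumerate}
\item[(i)] $0\le u_j\le b\le1/2$ and $\P(u_j\ne0\mid a)\le\epsilon'/2$ for every $j$;
\item[(ii)] $\P\{\|u\|_0\le\epsilon'p,\ \Sigma\in\mathcal C\}\to1$, uniformly in $s$, $M$ and the law of $a$;
\item[(iii)] if, given $(a,u,\Sigma)$, the data follow \eqref{eq:model} with $\beta=a+u$, then
\[
\MI(a;X,y)\le Cbs.
\]
\end{enumerate}
\end{theorem}

When $s=o(p)$, the data therefore contain a vanishing amount of information per strong coefficient, even though these coefficients may be polynomially large.

\subsection{The selection boundary}

Let $\Theta(s,M)=\{(\beta,\Sigma)\in\Theta:|A_M|\ge s\}$. An infimum of $\TDR_M$ over the empty set is read as one.

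\begin{theorem}\label{thm:boundary}
Fix $q\in(0,1)$ and $\eta\in(0,w/2)$, and let $1\le s=o(p)$.
\begin{enumerate}
\item[(a)] Choose $\nu$ and $\vartheta$ with $(w/2+\eta)^{-1}<\nu<2/(w+2\vartheta)$. The rule \eqref{eq:stepup} has $\sup_\Theta\FDR\le q$ for all large $p$. If $M\ge(p/s)^{w/2+\eta}$, then
\[
\inf_{\Theta(s,M)}\TDR_M\to1.
\]
\item[(b)] If $1\le M\le(p/s)^{w/2-\eta}$, then every procedure with $\limsup_p\sup_\Theta\FDR\le q$ has
\[
\limsup_{p\to\infty}\inf_{\Theta(s,M)}\TDR_M\le q.
\]
For such $M$, every procedure that selects at most $o(p)$ variables has $\inf_{\Theta(s,M)}\TDR_M\to0$, whatever its FDR.
\end{enumerate}
\end{theorem}

Several remarks are in order. First, the value $q$ in part (b) is attained by selecting everything with probability $q$ and nothing otherwise. The limiting minimax power thus jumps from the trivial value to one. Second, the rule in part (a) uses none of $s$, $M$ and $k$. Third, part (b) covers every penalty and every way of tuning it. It shows that pseudo-noise under unknown correlations cannot be removed by avoiding shrinkage.

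Finally, the polynomial price needs both $p>n$ and an unknown $\Sigma$. If $\Sigma$ is known, each coordinate of $\Sigma^{-1}X'y-\beta$ is a normalized sum of independent, centered, subexponential variables. Then \eqref{eq:moment} holds for that estimator with every $\nu$, and by Lemma \ref{lem:stepup} any positive power of $p/s$ is enough. The same is true of least squares when $n/p\to\delta>1$.

\subsection{A linear number of strong signals}

We now let the number of strong signals be proportional to $p$, as in \citet{su} and \citet{dai}, and remove the bound on $\|\beta\|$. Consider the procedures with $\TDR_M\ge1/2$ at every point of $\Theta_0$ where $|A_M|\ge k/3$. Let $\FDR_p^*(M)$ be the infimum of $\sup_{\Theta_0}\FDR$ over these procedures.

\begin{theorem}\label{thm:tradeoff}
Suppose that $\epsilon<\delta$. For every $\eta>0$ and all sufficiently large fixed $M$,
\[
M^{-2/w(\delta,\kappa)-\eta}\le\liminf_{p\to\infty}\FDR_p^*(M)
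\le\limsup_{p\to\infty}\FDR_p^*(M)\le M^{-2/w(\delta-\epsilon,\kappa)+\eta}.
\]
\end{theorem}

The two exponents differ because the upper bound spends about $k$ observations on a preliminary fit. They agree in the limit $\epsilon\to0$.

\section{Estimation properties}\label{sec:estimation}

\subsection{Lower bound for a single coefficient}

\begin{theorem}\label{thm:lower}
For every $\nu\ge1$ and $\eta>0$, and all large $p$,
\[
\inf_{\widetilde\beta}\sup_\Theta\E|\widetilde\beta_1-\beta_1|^\nu\ge p^{\nu(w/2-\eta)},
\]
where the infimum is over all estimators.
\end{theorem}

Hence linear sparsity, at any level, does not improve the exponent that \citet{lu} found for dense vectors.

\subsection{Upper bound for the whole vector}

\begin{theorem}\label{thm:upper}
Fix $\nu\ge1$ and $\vartheta>0$. There is a constant $C$ such that, for all large $p$, all $\Sigma\in\mathcal C$ and all $\beta$ with $\|\beta\|^2\le p$, the estimator of Section \ref{sec:procedure} satisfies
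\[
\E\|\widehat\beta-\beta\|_\nu^\nu\le Cp\sum_{N\in\mathcal N}N^{\nu(w+2\vartheta)-2}.
\]
The same bound holds if the noise is $N(0,\sigma^2I_n)$ with $\sigma\le1$.
\end{theorem}

Summing the geometric series, taking $\vartheta$ small and using Theorem \ref{thm:lower} gives the following.

\begin{corollary}
The minimax value of $\E\|\widetilde\beta-\beta\|_\nu^\nu$ over $\Theta$ is $O(p)$ if $1\le\nu<2/w$. It is $p^{\nu w/2+o(1)}$ if $\nu\ge2/w$.
\end{corollary}

Since $2/w>2$, the order of the squared error risk does not show the cost of unknown correlations. The cost lies in the largest coordinate errors, which are the ones that govern selection.

\section{Discussion}\label{sec:discussion}

For Gaussian designs with $n/p\to\delta<1$, unknown well-conditioned covariance and bounded signal-to-noise ratio, we found the exact exponent of the selection boundary under linear sparsity. Uniform guarantees at logarithmic signal strength therefore need a further assumption, such as a beta-min condition on all effects or knowledge about $\Sigma$.

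Our results are worst-case statements, and they do not resolve factors of size $(p/s)^{o(1)}$. The procedure uses the spectral interval and the bounds on $\|\beta\|$ and the noise level. It is meant to establish the boundary: its constants are not optimized, and direct evaluation takes time $p^{O(\log p)}$. The upper bound in Theorem \ref{thm:tradeoff} also uses best subset selection. The exact exponent in that theorem for fixed $\epsilon$ remains open.

\appendix
\bigskip
\begin{center}{\large\bf APPENDIX: PROOFS}\end{center}

Constants $c,C$ may change from line to line. They may depend on fixed parameters such as $\delta,\kappa,\epsilon,\epsilon',\eta,\vartheta,\nu$ and the order $m$ of a moment. They do not depend on $p,s,M,N,\beta$ or $\Sigma$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors.

\section{Analytic filters}\label{app:filter}

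Let $0<c_-<c_+\le\infty$ and $0<\lambda_1<\lambda_2$. Remove $[-c_+,-c_-]$ and $[\lambda_1,\lambda_2]$ from the Riemann sphere. The harmonic measure of the first interval, seen from $0$, is
\begin{equation}\label{eq:hm}
\frac{\int_0^{\lambda_1}\varpi(x)\,dx}{\int_{-c_-}^{\lambda_1}\varpi(x)\,dx},\qquad
\varpi(x)=\{(1+x/c_+)(x+c_-)(\lambda_1-x)(\lambda_2-x)\}^{-1/2}.
\end{equation}
Indeed, a primitive of $\varpi$ maps the upper half-plane onto a rectangle with the two intervals as opposite sides. The ratio is continuous in its parameters, also at $c_+=\infty$. It equals $w$ at $(c_-,c_+,\lambda_1,\lambda_2)=(c_\kappa,\infty,\lambda_-,\lambda_+)$.

The map $\zeta\mapsto1+\delta^{-1}-\delta^{-1/2}(\zeta+\zeta^{-1})$ sends the unit disc conformally onto the complement of $[\lambda_-,\lambda_+]$. It sends $\sqrt\delta$ to $0$ and $[0,\sqrt\delta(1-1/\kappa)]$ to $[-\infty,-c_\kappa]$. This proves the second description of $w$ in Section \ref{sec:method}.

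For the disc, the next lemma gives \eqref{eq:fN} and is the filter of \citet[Theorem 3.5]{lu}. The other case is used for our lower bound.

\begin{lemma}\label{lem:filter}
Let $\mathcal D$ be the unit disc, or the complement in the sphere of a nondegenerate compact real interval. Let $E\subset\mathcal D$ be a nondegenerate compact real interval, and let $x_0\in\mathcal D\setminus E$ be real. Let $\omega$ be the harmonic measure of $E$ in $\mathcal D\setminus E$ at $x_0$. For every $N\ge1$ there is a holomorphic $f$ on $\mathcal D$, real on the real axis, with
\[
f(x_0)=1,\qquad\sup_{\mathcal D}|f|\le CN^\omega,\qquad\sup_E|f|\le CN^{\omega-1}.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ map $\mathcal D\setminus E$ conformally onto $\{1<|\zeta|<R\}$, with $E$ corresponding to the inner circle and $\Phi(x_0)>0$. By uniqueness, $\Phi$ commutes with complex conjugation. Since $\log|\Phi|$ is harmonic, $\Phi(x_0)=R^{1-\omega}$.

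The boundary values of $\Phi$ on the two sides of $E$ are conjugate and have modulus one. For an integer $L\ge0$, the function $\Phi^L+\Phi^{-L}$ is therefore continuous across $E$, and it is holomorphic on $\mathcal D$ by Morera's theorem. It is bounded by $2$ on $E$ and by $2R^L$ on $\mathcal D$. Its value at $x_0$ is at least $R^{L(1-\omega)}$. Divide by this value and take $L=\lceil\log N/\log R\rceil$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We need all fixed moments of $U_l$ with the exact exponential rate in $l$. They come from a path count in the style of \citet{furedi}.

\begin{lemma}\label{lem:paths}
Let $d=p+1$, let $g_1,\dots,g_n$ be independent $N(0,I_d)$ vectors, and put $W_i=g_ig_i'-I$. Let $B$ be a complex matrix and $u,v$ complex vectors, all of norm at most one. Define
\[
Y=\frac1{(n)_h}\sum_{i_1,\dots,i_h\text{ distinct}}v'W_{i_1}BW_{i_2}\cdots BW_{i_h}u.
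\]
Fix an even $m$ and a constant $C_0$. For large $p$ and $1\le h\le C_0\log p$,
\[
\|Y\|_{L^m}\le Ch^6(d^{h-1}/n^h)^{1/2}.
\]
\end{lemma}

\begin{proof}
Expand $\E|Y|^m$ and fix the indices $i$. Wick's formula gives a sum over pairings of the Gaussian vectors in which the two vectors of one factor $W_i$ are never paired. Each pairing contributes a product of $m$ bilinear forms, each of modulus at most one, and some traces, each of modulus at most $d$. All these bounds are attained when $B=I$ and $u=v=e_1$. It suffices to treat that case.

Now $(n)_h^m\E Y^m$ is a sum over $m$ words of the form $(1,i_1,j_1,\dots,j_{h-1},i_h,1)$. Column labels $j$ alternate with row labels $i$, and the row labels within a word are distinct. A triple $(j,i,j')$ contributes the factor $g_{ij}g_{ij'}-\1\{j=j'\}$. There are $L=m(2h+1)$ positions in all.

Consider a term with nonzero expectation. Each row label occurs at least twice, by centering. Each pair $(i,j)$ is adjacent an even number of times, by sign symmetry. An interior column position has two different row neighbors, so each column label other than $1$ also occurs at least twice. Let $\mathsf r$ count the row labels and $\mathsf c$ the column labels other than $1$. Then $\mathsf r\le mh/2$ and $\mathsf c\le m(h-1)/2$. Put
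\[
t=m(2h-1)/2-\mathsf r-\mathsf c\ge0.
\]
Call a position \emph{regular} if its label occurs exactly twice and is not column $1$. The other occurrence is its \emph{partner}. The number $2t$ is the sum of (multiplicity $-\,2$) over labels other than column $1$, plus the number of interior occurrences of column $1$. Hence at most $6t+2m$ positions are irregular.

Partners have the same pair of neighboring labels. This follows from parity, except for a row whose two neighbors are the same column $j$. In that case the partner also has two equal neighbors, and they must be $j$ because $\E(g_{ij}^2-1)(g_{ij'}^2-1)=0$ for $j'\ne j$. The partner lies in another word, so $j$ then occurs at least four times.

Suppose that consecutive positions $P$ and $P+1$ are regular. The partner of $P$ is not $P+2$. For a row this holds by distinctness, and for a column it holds by the preceding observation applied to the row at $P+1$. So the partner of $P+1$ is adjacent to the partner of $P$. The partner map is injective. On a maximal run of regular positions it is therefore determined by its first value and a direction.

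Each such run follows an irregular position. To specify the pattern of equal labels, it is enough to list for each irregular position its location, the first position with the same label, and the first partner and direction of the run after it. This gives at most $(2L^3)^{6t+2m}$ patterns. Since $d\ge n$, the number of labelings of a pattern is at most
\[
n^{\mathsf r}d^{\mathsf c}\le n^{mh/2}d^{m(h-1)/2}n^{-t}.
\]
A regular row with distinct neighbors contributes expectation one. Every other row is irregular or follows an irregular column position. There are at most $6t+2m$ such rows, and each contributes at most a constant because it has at most $m$ factors. Thus
\[
\E Y^m\le\Big(\frac{n^h}{(n)_h}\Big)^m\Big(\frac{d^{h-1}}{n^h}\Big)^{m/2}\sum_{t\ge0}n^{-t}(Ch^3)^{6t+2m}.
\]
For $h\le C_0\log p$ the first factor is bounded, and the sum is at most $Ch^{6m}$.
\end{proof}

\paragraph{Moments of $U_l$.}
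Write $x_i=Ag_i$ and $\sqrt n\,y_i=g_i'\beta^\circ$, where $A=(\Sigma^{1/2},0)\in\R^{p\times d}$ and $\beta^\circ=(\Sigma^{1/2}\beta,\sigma\sqrt n)\in\R^d$. Then $\|\beta^\circ\|^2\le2p$. With $D=I-\Sigma$,
\[
I-x_ix_i'=D-AW_iA',\qquad\sqrt n\,x_iy_i=A\beta^\circ+AW_i\beta^\circ.
\]
Let $Q=(I-\zeta D)^{-1}$ and $B=A'QA$. On the circle $|\zeta|=1$,
\[
\|Q\|\le\kappa,\qquad\|B\|\le\max_{1/\kappa\le x\le1}\frac x{|1-\zeta(1-x)|}\le1.
\]
Expand $e_j'U_l$ and collect the terms in which exactly $h$ of the first $l$ factors are $-AW_iA'$. Their sum is $(-1)^h$ times the coefficient of $\zeta^{l-h}$ in the average, over distinct indices, of
\[
e_j'QA\,(W_{i_1}B)\cdots(W_{i_h}B)\,(\beta^\circ+W_{i_0}\beta^\circ).
\]
The term without any $W$ is $\E e_j'U_l$. For the other terms we use Cauchy's formula on $|\zeta|=1$, Minkowski's inequality and Lemma \ref{lem:paths}. For $l=O(\log p)$ this gives
\begin{equation}\label{eq:Ul}
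\|e_j'(U_l-\E U_l)\|_{L^m}\le C(l+1)^7(d/n)^{l/2}.
\end{equation}

\paragraph{One level.}
By \eqref{eq:fN}, $|f_{N,i}|\le CN^w$, and so $|\psi_l|\le CN^w\delta^{l/2}$. Also $\delta^{K/2}\le1/N$. For $x\in[0,1-1/\kappa]$ it follows that
\begin{align*}
(1-x)\sum_{l<K}\psi_lx^l&=\sum_{i\le K}f_{N,i}\delta^{i/2}(1-x^i)\\
&=f_N(\sqrt\delta)-f_N(\sqrt\delta\,x)+O(N^{w-1})=1+O(N^{w-1}).
\end{align*}
Apply this to the eigenvalues of $D$. Then use \eqref{eq:Ul}, together with $\delta d/n\to1$ and $K=O(1+\log N)$. For large $p$ we obtain
\begin{equation}\label{eq:level}
\|\E\widehat\beta^{(N)}-\beta\|\le CN^{w-1}\sqrt p,\qquad
\|\widehat\beta_j^{(N)}-\E\widehat\beta_j^{(N)}\|_{L^m}\le CN^{w+\vartheta}.
\end{equation}

\paragraph{Combining the levels.}
Take an even $m\ge\max(\nu,2/\vartheta)$, and let $F_{jN}$ be the event $|\widehat\beta_j^{(N)}-\beta_j|>t_N$. By \eqref{eq:level}, at most $CpN^{-2}$ coordinates have bias exceeding $t_N/2$ in absolute value. For every other coordinate, Markov's inequality gives $\P(F_{jN})\le CN^{-2}$. Hence
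\[
\sum_j\P(F_{jN})\le CpN^{-2}.
\]
If no $F_{jN'}$ with $N'\ge N$ occurs, the error after step $N$ is at most $2t_N$. The later projections are onto intervals containing $\beta_j$ and cannot increase it. On $F_{jN_*}$ the final error is at most $2|\widehat\beta_j^{(N_*)}-\beta_j|$. Therefore
\[
|\widehat\beta_j-\beta_j|^\nu\le(2t_1)^\nu+\sum_{N<N_*}(2t_{2N})^\nu\1_{F_{jN}}
+2^\nu t_{N_*}^{\nu-m}|\widehat\beta_j^{(N_*)}-\beta_j|^m.
\]
Since $N_*\ge\sqrt p$, \eqref{eq:level} gives $\|\widehat\beta_j^{(N_*)}-\beta_j\|_{L^m}\le CN_*^{w+\vartheta}$. The last term thus has expectation at most $Ct_{N_*}^\nu N_*^{-2}$. Taking expectations and summing over $j$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:mask}}

We begin with a comparison of differential entropies, denoted by $\Ent$. Part (a) is in the spirit of \citet{polyanskiy}. Part (b) is a Lindeberg replacement; compare \citet{korada}.

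\begin{lemma}\label{lem:entropy}
Let $V\in\R^n$ and $\xi_0,\xi_1\in\R$ be square integrable, and let $z\sim N(0,I_n)$ be independent of them. Fix $x\in\R^n$ with $\|x\|\le2$, and put $Y_i=V+\xi_ix+z$.
\begin{enumerate}
\item[(a)] $|\Ent(Y_1)-\Ent(Y_0)|\le2\|\xi_1-\xi_0\|_{L^2}+2\|\xi_1-\xi_0\|_{L^2}^2$.
\item[(b)] Let $J\ge2$. If $|\xi_0|,|\xi_1|\le2b\le1$ and $\E(\xi_0^l\mid V)=\E(\xi_1^l\mid V)$ for $1\le l\le J$, then $|\Ent(Y_1)-\Ent(Y_0)|\le C_Jb^{J+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the log density of $Y_0$. Relative entropy is nonnegative, so
\[
\Ent(Y_1)-\Ent(Y_0)\le\E\varphi(Y_0)-\E\varphi(Y_1).
\]
By symmetry it suffices to bound the right side. We have
\[
\varphi(y+tx)-\varphi(y)=-t^2\|x\|^2/2+\log\E(e^{-tx'z}\mid Y_0=y).
\]
Write $\partial$ for the derivative along $x$. Then $\|\partial\varphi(Y_0)\|_{L^2}\le2$ and $\partial^2\varphi\ge-4$, which proves (a).

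For $l\ge3$, $\partial^l\varphi$ is a conditional cumulant of $-x'z$, and for $l=2$ it is such a cumulant minus $\|x\|^2$. Jensen's inequality gives $\|\partial^l\varphi(Y_0)\|_{L^2}\le C_l$ for all $l\ge1$. Let $|t|\le1$. Given $(V,\xi_0)$, the vectors $V+tx+z$ and $Y_0$ are Gaussian with identity covariance and means at distance at most $4$. Their likelihood ratio has second moment at most $e^{16}$. By the Cauchy--Schwarz inequality,
\[
\E|\partial^l\varphi(V+tx+z)|\le e^8C_l.
\]
Expand $\varphi(Y_i)$ about $V+z$ to order $J$. The polynomial terms have the same expectation for $i=0$ and $i=1$. Each remainder is at most $(2b)^J\int_{-2b}^{2b}|\partial^{J+1}\varphi(V+tx+z)|\,dt$. This proves (b).
\end{proof}

Choose $c_0$ so that $b\le1/2$. Note that $\|a\|^2=sM^2$ is not random. Also $b\ge p^{-1/8}$, so terms of the form $p^Ce^{-cn}$ are smaller than any fixed power of $b$.

\paragraph{Step 1: a rational approximation to the null space projection.}
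By continuity of \eqref{eq:hm}, we can fix $c_\kappa<c_-<c_+<\infty$ and $0<\lambda_1<\lambda_-<\lambda_+<\lambda_2$ so that its value $w'$ exceeds $w-\eta$. Put $N=\sqrt{p/s}$. Then $MN^{-w'}\le b^2$.

Apply Lemma \ref{lem:filter} to the complement of $[-c_+,-c_-]$, with $E=[\lambda_1,\lambda_2]$, $x_0=0$ and $\omega=1-w'$. Multiply the result by $p/(p-n)$ and call it $f$. Then
\[
f(0)=\frac p{p-n},\qquad\sup_E|f|\le\frac{Cb^2}M,\qquad\sup|f|\le C\Lambda,
\quad\text{where }\Lambda=\frac{b^2N}M=\frac{b^2\sqrt p}{\|a\|}.
\]
Shrinking the contour in Cauchy's formula onto the slit gives
\[
f(x)=\rho_0+\frac1{c_+-c_-}\int_{c_-}^{c_+}\frac{\rho(t)}{x+t}\,dt,
\]
with $\rho_0$ and $\rho$ real and bounded by $C\Lambda$.

Let $r=\lceil\alpha n\rceil$, where the small constant $\alpha>0$ is chosen in Step 2. Replace the integral by an average over $r$ independent uniform points. The mean squared error in the Sobolev space $H^1[0,\lambda_2]$ is at most $C\Lambda^2/r$, and the norm of this space controls the supremum norm. Moreover $\Lambda/\sqrt r\le Cb^2/M$. Hence there are deterministic $c_i\in[c_-,c_+]$ and $|\rho_i|\le C\Lambda$ such that
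\begin{equation}\label{eq:F}
F(x)=\rho_0+\frac1r\sum_{i=1}^r\frac{\rho_i}{x+c_i}
\quad\text{satisfies}\quad
\Big|F(0)-\frac p{p-n}\Big|+\sup_E|F|\le\frac{Cb^2}M.
\end{equation}

\paragraph{Step 2: the prior on $\Sigma$.}
Write $S=X'X$ and $G=(g_1,\dots,g_r)\in\R^{p\times r}$. Independently of $a$, give $(X,G)$ the density proportional to
\[
\exp\Big\{-\frac n2\tr S-\frac12\sum_{i=1}^rg_i'(S+c_iI)g_i\Big\},
\]
and put $\Sigma=(I+GG'/n)^{-1}$. Both conditional laws are explicit.
\begin{itemize}
\item Given $G$, the rows of $X$ are independent $N(0,\Sigma/n)$.
\item Given $X$, the $g_i$ are independent $N(0,R_i)$, where $R_i=(S+c_iI)^{-1}$.
\end{itemize}
So $X=Z\Sigma^{1/2}$, where $Z$ has independent $N(0,1/n)$ entries and is independent of $G$.

We have $P\preceq\Sigma\preceq I$, where $P$ is the projection onto the orthogonal complement of the columns of $G$. Hence $ZPZ'\preceq XX'\preceq ZZ'$. Take $\alpha$ so small that $\sqrt{\delta^{-1}-\alpha}-1>\sqrt{\lambda_1}$. The standard bounds on extreme singular values of Gaussian matrices \citep{davidson} then give
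\begin{equation}\label{eq:spec}
\P\{\text{all $n$ eigenvalues of $XX'$ lie in }E\}\ge1-e^{-cn}.
\end{equation}

By the Marchenko--Pastur law, $n^{-1}\tr(Z'Z+tI)^{-1}\to\mathfrak m(t)$ in probability for $t>0$. Here $\mathfrak m(t)$ is the positive solution of
\[
t=\frac1{\delta\mathfrak m}-\frac1{1+\mathfrak m}.
\]
It is strictly decreasing in $t$, and $\mathfrak m(c_\kappa)=\kappa-1$. Thus $\mathfrak m(c_-)<\kappa-1$.

Let $R=(S+c_-I)^{-1}$. Since $S-Z'Z$ has rank at most $2r$, we have $n^{-1}\tr R\le\mathfrak m(c_-)+2\alpha/c_-+o_P(1)$. Each $R_i\preceq R$, so adding independent Gaussian vectors to the $g_i$ raises all their covariances to $R$. Jensen's inequality and the Chevet--Gordon inequality give
\[
\E(\|G\|\mid X)\le\sqrt{\tr R}+\sqrt{r/c_-}.
\]
The conditional variance of $\|G\|$ is at most $1/c_-$, by the Gaussian Poincar\'e inequality. Decrease $\alpha$ until
\[
\sqrt{\mathfrak m(c_-)+2\alpha/c_-}+\sqrt{\alpha/c_-}<\sqrt{\kappa-1}.
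\]
Then $\P(\Sigma\in\mathcal C)\to1$. Neither $\alpha$ nor these bounds depend on the points $c_i$.

The law of $S$ is invariant under orthogonal conjugation. Concentration on the sphere and polarization therefore give, for a bounded function $\phi$ on $[0,\infty)$ and fixed vectors $v_1,v_2$,
\begin{equation}\label{eq:haar}
\big\|v_1'\{\phi(S)-p^{-1}\tr\phi(S)\,I\}v_2\big\|_{L^m}\le Cp^{-1/2}\|v_1\|\|v_2\|\sup|\phi|.
\end{equation}

\paragraph{Step 3: a dense vector that hides $a$.}
Define
\[
\theta=\rho_0a+\frac1r\sum_{i=1}^r\rho_i\,g_ig_i'a.
\]
This is a function of $(a,G)$ alone, and $\E(\theta\mid X,a)=F(S)a$. We claim that
\begin{equation}\label{eq:dense}
\MI(a;X\theta+z\mid X)\le Cb^4s.
\end{equation}

Put $\chi_i=g_i'a/\sqrt{a'R_ia}$. Given $(X,a)$, these are independent standard normal variables. Hence $a$ is independent of $(X,\chi)$. Given $(X,a,\chi)$, the vector $\theta$ is Gaussian with mean and covariance
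\[
\mu=\rho_0a+\frac1r\sum_i\rho_i\chi_i^2R_ia,\qquad
\Gamma_a=\frac1{r^2}\sum_i\rho_i^2\chi_i^2\{(a'R_ia)R_i-R_iaa'R_i\}.
\]
The matrix
\[
\Gamma=\frac1{r^2}\sum_i\rho_i^2\chi_i^2\,\frac{sM^2\tr R_i}p\,R_i
\]
depends only on $(X,\chi)$.

For $B_1,B_2\succeq I$, the symmetrized relative entropy of $N(0,B_1)$ and $N(0,B_2)$ is $\frac12\tr\{(B_1-B_2)B_2^{-1}(B_1-B_2)B_1^{-1}\}\le\frac12\|B_1-B_2\|_F^2$. Using $N(0,I+X\Gamma X')$ as the reference law, we get
\[
\MI(a;X\theta+z\mid X)\le\MI(a;X\theta+z\mid X,\chi)
\le\tfrac12\E\|X\mu\|^2+\tfrac12\E\|X(\Gamma_a-\Gamma)X'\|_F^2.
\]

On the event in \eqref{eq:spec}, $\|XF(S)\|\le Cb^2/M$, because $X$ vanishes on the null space of $S$. The complementary event contributes at most $p^Ce^{-cn}$ to the expectation below. Since $\|XR_i\|\le C$,
\[
\E\|X\mu\|^2=\E\|XF(S)a\|^2+\frac2{r^2}\sum_i\rho_i^2\E\|XR_ia\|^2
\le Cb^4s+\frac{C\Lambda^2\|a\|^2}r\le Cb^4s.
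\]
Next, $\|XR_iX'\|_F\le\sqrt n$, and \eqref{eq:haar} gives $\|a'R_ia-sM^2\tr R_i/p\|_{L^2}\le C\|a\|^2/\sqrt p$. Also $\|XR_iaa'R_iX'\|_F\le C\|a\|^2$. Minkowski's inequality yields
\[
\big(\E\|X(\Gamma_a-\Gamma)X'\|_F^2\big)^{1/2}\le C\Lambda^2\|a\|^2/r\le Cb^4.
\]
This proves \eqref{eq:dense}.

\paragraph{Step 4: $\theta$ is close to $a$ in each coordinate.}
Let $v=\theta-a$ and $\bar F=p^{-1}\tr F(S)$. Then
\[
v_j=e_j'\{\theta-F(S)a\}+e_j'\{F(S)-\bar FI\}a+(\bar F-1)a_j.
\]
Given $(X,a)$, the first term is an average of $r$ independent centered variables with $L^m$ norms at most $C\Lambda\|a\|$. Its $L^m$ norm is at most $C\Lambda\|a\|/\sqrt r\le Cb^2$. The second term obeys the same bound by \eqref{eq:haar}.

On the event in \eqref{eq:spec}, $S$ has $p-n$ zero eigenvalues and $n$ eigenvalues in $E$. There \eqref{eq:F} gives $|\bar F-1|\le Cb^2/M$, so the third term is at most $Cb^2$. Off that event it is at most $p^C$. Thus, for every fixed $m$,
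\begin{equation}\label{eq:v}
\max_j\|v_j\|_{L^m}\le Cb^2.
\end{equation}

\paragraph{Step 5: making the background sparse.}
We use moment matching, a device familiar from \citet{lns}. Let $J=\lceil4/\eta\rceil$, so that $pb^J\le s$. Let $\xi_1,\dots,\xi_p$ be independent of each other and of everything above. Each takes the values $b/J,2b/J,\dots,b$ with probability $\epsilon'/(4J)$ apiece, and is zero otherwise.

There is a constant $c_*\in(0,1)$ with the following property. For $|t|\le c_*b$, some law $\pi_t$ on $\{0,b/J,\dots,b\}$ has the same first $J$ moments as $\xi_1+t$ and has mass at most $\epsilon'/2$ away from zero. To see this, change the $J$ nonzero weights by the solution $(\Delta_i)$ of
\[
\sum_{i=1}^J\Delta_i(i/J)^l=\E\{(\xi_1+t)/b\}^l-\E(\xi_1/b)^l,\qquad1\le l\le J.
\]
The matrix of this system is fixed and invertible, and the right side is $O(|t|/b)$. So $|\Delta_i|\le\epsilon'/(4J)$ when $c_*$ is small.

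Put $\bar v_j=v_j\1\{|v_j|\le c_*b\}$. Using fresh randomness, draw the $u_j$ independently from $\pi_{\bar v_j}$. Statement (i) holds by construction, and (ii) follows from Hoeffding's inequality and Step 2. Since $\bar v$ is a function of $(a,G)$, the rows of $X$ given $(a,u,\Sigma)$ are independent $N(0,\Sigma/n)$. Hence $y=X(a+u)+z$ follows model \eqref{eq:model}.

It remains to prove (iii). As $a$ and $X$ are independent,
\[
\MI(a;X,y)=\MI(a;y\mid X)=\Ent(y\mid X)-\Ent(y\mid X,a).
\]
Consider in turn the coefficient vectors
\[
\theta+\xi=a+v+\xi,\qquad a+\bar v+\xi,\qquad a+u.
\]
For the first, the conditional information is at most $Cb^4s$, by \eqref{eq:dense} and data processing.

Fix an $X$ whose columns all have norm at most $2$. Pass from each vector to the next by changing one coordinate at a time. Apply Lemma \ref{lem:entropy} at each change, both given $X$ and given $(X,a)$. For the first passage, \eqref{eq:v} gives
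\[
\|v_j-\bar v_j\|_{L^2}\le(c_*b)^{-J}\|v_j\|_{L^{2J+2}}^{J+1}\le Cb^{J+2}.
\]
By part (a) and Jensen's inequality, each of the two entropies changes by at most $Cpb^{J+2}$ on average. For the second passage, the coordinates are independent given $(X,a,G)$, and the first $J$ conditional moments of $u_j$ and $\bar v_j+\xi_j$ agree. Part (b) applies, and each entropy changes by at most $Cpb^{J+1}$.

The remaining values of $X$ have probability at most $pe^{-n/2}$. For them the conditional information is at most $p\log3$, since $a$ takes at most $3^p$ values. Altogether,
\[
\MI(a;X,y)\le Cb^4s+Cpb^{J+1}+Cp^2e^{-n/2}\le Cbs.
\]
This completes the proof. \qed

\section{Proofs of Theorems \ref{thm:boundary}, \ref{thm:tradeoff} and \ref{thm:lower}}

\begin{lemma}\label{lem:stepup}
If an estimator satisfies \eqref{eq:moment}, then the rule \eqref{eq:stepup} based on it has $\FDR\le q$. If also $|A_M|\ge s$ and $q':=2^{\nu+1}C_\nu p/(sM^\nu)\le q$, then $\TDR_M\ge1-q'$.
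\end{lemma}

\begin{proof}
If $\widehat A\ne\emptyset$, then $|\widehat A|=\widehat s$, and every selected $j$ satisfies $1/\widehat s\le q|\widehat\beta_j|^\nu/(C_\nu p)$. Summing over the selected null variables and using \eqref{eq:moment} gives $\FDR\le q$.

Let $V=\#\{j:|\widehat\beta_j-\beta_j|>M/2\}$, so that $\E V\le q's/2$. The condition $q'\le q$ implies $\tau_{\lceil s/2\rceil}\le M/2$. If $V<s/2$, then $\widehat s\ge\lceil s/2\rceil$, and at most $V$ members of $A_M$ are missed. The missed fraction is therefore always at most $2V/s$.
\end{proof}

The lower bounds use two standard facts. The first is the Donsker--Varadhan inequality: for bounded $\phi$,
\begin{equation}\label{eq:dv}
\E\phi(T,\widehat A)\le\MI(T;\widehat A)+\log\E e^{\phi(T',\widehat A)},
\end{equation}
where $T'$ is a copy of $T$ independent of $\widehat A$. The second is that exponential moments of a sum sampled without replacement are at most those for sampling with replacement \citep[Theorem 4]{hoeffding}. Below, $\mathcal G$ is the event in Theorem \ref{thm:mask}(ii).

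\begin{proof}[Proof of Theorem \ref{thm:boundary}]
Part (a) follows from Theorem \ref{thm:upper} and Lemma \ref{lem:stepup}, since $p/(sM^\nu)\to0$.

For (b), fix $\gamma\in(0,\sqrt\epsilon)$. Apply Theorem \ref{thm:mask} with $\epsilon'=\gamma^2/2$ and $a=M\1_T$, where $T$ is a uniformly random set of size $s$. Then $\MI(T;X,y)=o(s)$, $A_M=T$, and $\|\beta\|^2\le2sM^2+2pb^2=o(p)$. On $\mathcal G$ and for large $p$, we have $\|\beta\|_0\le\gamma^2p$ and $(\beta,\Sigma)\in\Theta(s,M)$.

By \eqref{eq:dv} and data processing,
\[
\E\big[|\widehat A\cap T|\,\1\{|\widehat A|\le\gamma p\}\big]
\le o(s)+s\log\{1+(e-1)\gamma\}\le(2\gamma+o(1))s.
\]
Averaging over the prior gives
\[
\inf_{\Theta(s,M)}\TDR_M\le\P(\mathcal G,\ |\widehat A|>\gamma p)+2\gamma+o(1).
\]
On the event in this display, the false discovery proportion is at least $1-\gamma$. Under FDR control its probability is therefore at most $(q+o(1))/(1-\gamma)$. If the procedure selects at most $o(p)$ variables, the probability is zero for large $p$. Letting $\gamma\to0$ proves both claims.
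\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
\emph{Lower bound.} Fix $\nu>2/w(\delta,\kappa)$ and put $s=\lfloor pM^{-\nu}\rfloor$. Let $T_0$ be a fixed set of size $\lfloor k/2\rfloor$, and let $T$ be a uniformly random subset of $T_0$ of size $s$. For large $M$, Theorem \ref{thm:mask} applies to $a=-M\1_T$, with $\epsilon'=\epsilon/3$ and with $w/2-1/\nu$ in place of $\eta$. Take
\[
\beta=M\1_{T_0}+a+u.
\]
The known shift does not change the information. Hence $\MI(T;X,y)/s$ is arbitrarily small once $M$ is large. We have $A_M=T_0\setminus T$, which has at least $k/3$ elements. On $\mathcal G$, $(\beta,\Sigma)\in\Theta_0$.

For large $M$ and $p$, the power requirement gives $\E|\widehat A\cap T_0|\ge0.4|T_0|$. For a fixed set $B$, the variable $|B\cap T|/s-|B\cap T_0|/|T_0|$ is sub-Gaussian with variance proxy $1/(4s)$. Optimizing \eqref{eq:dv} over multiples of it yields
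\[
\E|\widehat A\cap T|/s\ge0.4-\sqrt{\MI(T;X,y)/(2s)}\ge0.3.
\]
For $j\in T$ we have $\beta_j=u_j$. By Theorem \ref{thm:mask}(i), on average at most $s/6$ of these are nonzero. The complement of $\mathcal G$ accounts for $o(s)$ selections in $T$. So the expected number of false discoveries on $\mathcal G$ is at least $s/10$. Since $|\widehat A|\le p$, we obtain $\liminf_p\FDR_p^*(M)\ge M^{-\nu}/10$. Take $\nu$ close to $2/w(\delta,\kappa)$.

\emph{Upper bound.} Fix $\alpha\in(0,\delta-\epsilon)$. Let $\beta^0$ be a $k$-sparse least squares fit to the first $n_1=\lceil(\epsilon+\alpha)p\rceil$ observations, whose design and noise are $X_1$ and $z_1$. Then $\|X_1(\beta^0-\beta)\|\le2\|z_1\|$. The vector $\Sigma^{1/2}(\beta^0-\beta)$ lies in one of at most $2^p$ deterministic subspaces of dimension at most $k+1$.

On each subspace, $\sqrt nX_1\Sigma^{-1/2}$ is a standard Gaussian matrix. Its norm exceeds $L\sqrt p$ with probability at most $4^{-p}$ if the constant $L$ is large. It maps a fixed unit vector to a vector of length at most $2t\sqrt p$ with probability at most $(Ct)^{n_1}$. A $(t/L)$-net shows that its least singular value is below $t\sqrt p$ with probability at most
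\[
4^{-p}+(3L/t)^{k+1}(Ct)^{n_1}.
\]
This is at most $2\cdot4^{-p}$ for a small constant $t$. A union bound gives $\|\beta^0-\beta\|^2\le Cp$ with probability $1-o(1)$, uniformly over $\Theta_0$.

Condition on a first sample for which this holds. After rescaling by constants, the residuals in the remaining sample follow the model of Theorem \ref{thm:upper}, with aspect ratio $\delta-\epsilon-\alpha$ and coefficient vector proportional to $\beta-\beta^0$. Estimate $\beta-\beta^0$ and add $\beta^0$. The result satisfies \eqref{eq:moment} conditionally, for any fixed $1\le\nu<2/w(\delta-\epsilon-\alpha,\kappa)$, with a constant that does not depend on $M$.

Apply Lemma \ref{lem:stepup} with $s=\lceil k/3\rceil$ and $q=q'\le CM^{-\nu}$. This gives $\FDR\le CM^{-\nu}+o(1)$. It also gives $\TDR_M\ge1-CM^{-\nu}-o(1)\ge1/2$ whenever $|A_M|\ge k/3$. Since $w$ is continuous, taking $\alpha$ small and $\nu$ close to its upper limit finishes the proof.
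\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $\eta<w/2$. Apply Theorem \ref{thm:mask} with $\eta/2$ in place of $\eta$, $\epsilon'=\epsilon/2$, $s=1$, $M=p^{(w-\eta)/2}$, and $a=\pm Me_1$ with a fair sign. The information tends to zero. By Pinsker's inequality, any estimator has $\widetilde\beta_1a_1\le0$ with probability at least $1/2-o(1)$. On that event $|\widetilde\beta_1-\beta_1|\ge M-1$. Since $(\beta,\Sigma)\in\Theta$ with probability tending to one, the maximum risk is at least $(1/2-o(1))(M-1)^\nu$. This exceeds $p^{\nu(w/2-\eta)}$ for large $p$.
\end{proof}

\end{document}
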